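# Structured Perceptrons That Compete with the Best Latent Chain Model of Bounded Width and Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—Latent variables make sequence labelers more expressive, but they make training nonconvex. We give global, distribution-free guarantees for chains with fixed numbers of labels and latent states. Let local feature vectors have norm at most 1, and consider all latent models with weight norm at most $A$ and local scores bounded by $B$. We show that the label errors of a structured perceptron with suitable nonlatent features exceed the hinge loss of the best such model by at most $\varepsilon$ per token, plus $C=(A/\varepsilon)^{\tilde O(B/\varepsilon)}$ times the longest sequence length. A randomized version meets this bound in expectation, in time linear in the data. An analogous bound holds for the log loss of latent conditional random fields. For the hinge loss, the exponent $B/\varepsilon$ matches a statistical query lower bound up to logarithmic factors. For latently separable data with nonnegative features and radius-to-margin ratio $R$, we bound mistakes and time by $\exp(\tilde O(R^{3/2}))$. This improves to $\exp(\tilde O(R))$, matching a statistical query lower bound, when local scores are at most of the order of the radius divided by the length. The main tool is a new approximation theorem: at fixed width and with local scores in $[-1,1]$, the Viterbi score is within $\varepsilon$ per position of a polynomial of total degree $\tilde O(1/\varepsilon)$, whatever the length.

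**Index Terms**—Structured perceptron, latent variable, Viterbi score, polynomial approximation, mistake bound, computational complexity

## 1 Introduction

The labels in a training sequence often conceal finer distinctions. One activity label covers the movements of different people, and one entity type covers several subtypes. Latent chain models represent such distinctions by splitting each label into unobserved states. The main examples are latent conditional random fields (LCRFs) [1], latent structural support vector machines (SVMs) [2], and the latent structured perceptron of Sun, Matsuzaki, and Li [3], [4].

Sun et al. sought a method that captures hidden information, scales to large data, and provably converges. However, their convergence theorems assume data that a model without latent variables already separates. The case that motivates latent variables is left open. Suppose that a good latent model exists and no good conventional model does. How much computation is needed to predict as well as that latent model?

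We study this question under three requirements. First, the learner must compete with the globally best latent model in a bounded class. Second, nothing may be assumed about the data distribution, the identifiability of the states, or how fast the chain forgets its past. Third, the cost must be compared with a lower bound. The learner may use a predictor of a different form, and the numbers of labels and latent states are treated as constants. Our contributions are as follows:

- We prove that the Viterbi score and the log-partition function of a chain with local scores in $[-1,1]$ have uniform approximations of degree $\tilde O(1/\varepsilon)$, with error $\varepsilon$ per position. A single maximum of two numbers already requires degree $\Omega(1/\varepsilon)$.
- We construct a perceptron and a conditional random field (CRF) that compete, up to $\varepsilon$ per token, with every latent model of norm at most $A$ and local scores bounded by $B$. For features of norm at most 1, the cost is $(A/\varepsilon)^{\tilde O(B/\varepsilon)}$ times the size of the data.
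- For nonnegative features, we prove convergence of a kernel perceptron under latent separability alone, as defined in [3, Definition 2].
- We show that, for the hinge loss, statistical query algorithms need cost $2^{\Omega(B/\varepsilon)}$ even with two states per label. A smaller power of $B/\varepsilon$ for any online algorithm would give a major speedup for learning parity with noise.

## 2 Related Work

We review the existing guarantees for latent models, then the closest computational results, and then the sources of our techniques.

### 2.1 Latent Structured Perceptrons

Collins [5] extended the perceptron bounds of Freund and Schapire [6] to structured outputs. Sun et al. [3] distinguish two kinds of latent separability. The strong kind requires *every* latent sequence of the gold labeling to beat all incorrect sequences. Keeping one state per label then gives a nonlatent separator. Their bound for inseparable data measures violations of this strong condition.

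The weak kind requires only *one* such sequence, and it is the kind studied here. The argument of [3] does not extend to it. Their step (24) needs a margin for the latent sequence preferred by the current weights, while weak separability supplies a margin only for the sequence preferred by the separator.

### 2.2 Latent SVMs and LCRFs

These models are normally trained by local optimization [1], [2]. Schwing et al. [7] unify them through a temperature parameter, as we also do. Generalization bounds are known [8], [9], but they do not bound the cost of finding a globally good predictor.

### 2.3 Learning through Polynomial Approximation

Polynomial kernels have been used to learn intersections of halfspaces [10], halfspaces with a Lipschitz transfer function [11], and shallow networks [12], [13]. In particular, a single rectified linear unit of unit norm can be learned to excess loss $\varepsilon$ at cost $2^{O(1/\varepsilon)}$ [12]. Patel and Vempala [14] recently obtained nearly tight bounds for polyhedra with a margin. Their result concerns one convex region, whereas a decision region of a latent chain is a union of exponentially many polyhedra.

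Applied directly to chains, the polynomial techniques give quadratic exponents. Approximating each local score separately, in windows of length about $B/\varepsilon$, gives degree about $(B/\varepsilon)^2$. For separable data, replacing the maximum over latent sequences by a sum of exponentials gives cost $\exp(O(R^2))$. We know of no better earlier bounds for either problem.

### 2.4 Sources of the Techniques

Our polynomial samplers are modeled on quantum amplitude estimation [15] and the polynomial method [16], although no quantum result is needed. Lemma 1 uses the classical Jackson kernel [17]. Lemma 2 uses multilevel estimation [18], which also gives $\tilde O(1/\varepsilon)$ quantum algorithms for nested expectations of *constant* depth [19]. The Viterbi recursion has unbounded depth.

Inductions that lose logarithmic factors at each level appear in quantum algorithms for regular languages [20] and semigroup products, including unitriangular tropical matrices [21]. There a query returns an input letter exactly, so numerical errors do not accumulate. Our new step is an induction on the width that prevents this accumulation.

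Short windows were used for hidden Markov prediction in [22]. The random features are those of Kar and Karnick [23]. Encoding parity in a small automaton is a standard source of hardness [24].

## 3 Proposal

### 3.1 Problem Definition

Let $\mathcal Y$ be a label set with $|\mathcal Y|\ge2$. Each label $y$ has its own ordered set $\mathcal H(y)$ of $K$ latent states. An observation sequence $x$ of length $m$ determines local feature vectors $g_j(a,a',x)\in\mathbb R^d$, each with at most $s$ nonzero entries. With $h_0$ a fixed start state, put
$$f(h,x)=\sum_{j=1}^m g_j(h_{j-1},h_j,x).$$

For a temperature $T>0$, write $\bigoplus_i t_i=T\ln\sum_i e^{t_i/T}$. For $T=0$, let $\bigoplus$ be the maximum. This operation is monotone and commutes with adding a constant, so it is 1-Lipschitz in the maximum norm. The score of a labeling $y$ under weights $U$ is
$$F^T_U(y,x)=\bigoplus_{h:\ h_j\in\mathcal H(y_j)\ \forall j}U\cdot f(h,x). \tag{1}$$

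Latent perceptrons and latent SVMs use $T=0$. With $\operatorname{Ham}$ the Hamming distance, the latent hinge loss on an example $(x_t,y_t^*)$ is
$$\operatorname{hinge}_t(U)=\max_y\big[\operatorname{Ham}(y,y_t^*)+F_U^0(y,x_t)\big]-F_U^0(y_t^*,x_t).$$
LCRFs use $T=1$, with $P_U(y\mid x)\propto\exp F_U^1(y,x)$. Neither the hinge loss nor the LCRF log loss is convex in $U$.

Example $t$ has length $m_t$. We write $m_{\rm tot}=\sum_t m_t$ and $m_{\max}=\max_t m_t$. Constants may depend on $K$ and $|\mathcal Y|$. The notation $\tilde O(z)$ hides a power of $\log z$ that depends on $K$. Time is counted in arithmetic operations.

### 3.2 Block Features

Assume $\|g_j\|\le1$, and fix integers $\ell$ and $D$. Cut each sequence into consecutive blocks of $\ell$ positions, with the last block possibly shorter.

A block $I$ and a labeling $y$ define a layered graph: one start vertex, followed by the layers $\mathcal H(y_j)$ for $j\in I$. Each edge carries its local feature vector. In every block except the first, the edges leaving the start vertex carry zero instead. List the edge vectors in a fixed order and pad with zeros to form
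$$\xi_I(y,x)=(1,\ \text{edge vectors},\ 0,\dots,0)\big/\sqrt{1+\ell K^2}.$$
Then $\|\xi_I\|\le1$, and $\xi_I$ depends only on the labels inside $I$. With $e_1,e_2,\dots$ orthonormal, define
$$\Phi(y,x)=\sum_I e_{|I|}\otimes\xi_I(y,x)^{\otimes D}. \tag{2}$$
Inner products of these features are sums of terms $(\xi\cdot\xi')^D$, so they can be computed without expanding the tensors.

### 3.3 Randomized Features

To obtain time linear in the data, replace $\xi^{\otimes D}$ in (2) by
$$J^{-1/2}\Big(\prod_{i=1}^D\omega_{k,i}\cdot\xi\Big)_{k=1,\dots,J}. \tag{3}$$
The vectors $\omega_{k,i}$ have independent uniform $\pm1$ entries and are drawn once, before training.

### 3.4 Learning Model Parameters

Fig. 1 gives the two learners. Neither one estimates a latent sequence. Since $\Phi$ is additive over blocks, prediction and normalization only require enumerating the labelings of each block.

> **Initialization:** $w=0$
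>
> **Perceptron.** For each example $t$:
> 1. Predict $\hat y_t\in\arg\max_y w\cdot\Phi(y,x_t)$.
> 2. Set $w\leftarrow w+\Phi(y_t^*,x_t)-\Phi(\hat y_t,x_t)$.
>
> **CRF with step size $\lambda$.** For each example $t$:
> 1. Predict $p_t(y)\propto\exp(w\cdot\Phi(y,x_t))$.
> 2. Set $w\leftarrow w+\lambda\big(\Phi(y_t^*,x_t)-\mathbb E_{y\sim p_t}\Phi(y,x_t)\big)$.

Fig. 1. The two training algorithms.

## 4 Theoretical Analysis

We first state the approximation theorem. We then treat latently separable data, arbitrary data, and lower bounds. All proofs are in Section 5.

### 4.1 Approximation of Latent Scores

**Definition 1.** *A trellis of width $K$ has nonempty layers $S_0,\dots,S_n$, each of size at most $K$. Step $j$ has a variable weight $\theta_j(a,a')\in[-r_j,r_j]$ for every $a\in S_{j-1}$ and $a'\in S_j$, where $r_j\ge1$. These ranges form the box of the trellis. Its size is $\rho=\sum_j r_j$, and its value is*
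$$V(\theta)=\bigoplus_{a_0,\dots,a_n}\ \sum_{j=1}^n\theta_j(a_{j-1},a_j).$$

**Theorem 1.** *For each $K$ there is a constant $C_K$ such that the following hold for every trellis of width $K$ and every $T\in[0,1]$.*

*(a) If $N\ge\max\{2,\rho\}$ and $\varepsilon\ge1/N$, there is a polynomial of total degree at most*
$$C_K\,\varepsilon^{-1}(\log_2N)^{9(K-1)}$$
*that is within $\varepsilon\rho$ of $V$ on the whole box.*

*(b) If all $r_j=1$ and $0<\varepsilon\le1/2$, there is a polynomial of total degree at most $C_K\,\varepsilon^{-1}(\log_2(1/\varepsilon))^{9(K-1)}$ that is within $\varepsilon n$ of $V$ on the whole box, for every $n$.*

### 4.2 Latently Separable Data

**Definition 2** ([3]). *The data are latently separable with margin $\delta>0$ if some unit vector $U$ satisfies $F_U^0(y_t^*,x_t)\ge F_U^0(y,x_t)+\delta$ for all $t$ and all $y\ne y_t^*$.*

**Theorem 2.** *Let the local features be nonnegative, with $\|f(h,x_t)\|\le M$ for all $h$ and $t$. Let $U$ latently separate the data with margin $\delta$, and put $R=M/\delta$. Let $b\le M$ bound all local scores $|U\cdot g_j|$; the choice $b=M$ is always valid. Given $M,\delta,b,m_{\max}$, the perceptron with a one-block variant of (2) makes at most*
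$$E=\exp\Big(O\big(\min\{R^{3/2},\ m_{\max}b/\delta\}\cdot\log^{9K-8}(R+2)\big)\Big) \tag{4}$$
*mistakes, in time $Es$ per example. In particular, $E=\exp(\tilde O(R))$ if $b=O(M/m_{\max})$.*

### 4.3 Arbitrary Data

**Definition 3.** *For $1\le B\le A$, let $\mathcal U(A,B)$ be the set of $U$ such that $\|U\|\le A$ and $|U\cdot g|\le B$ for every local feature vector $g$ of the data.*

When $\|g\|\le1$, the set $\mathcal U(A,A)$ is the whole ball of radius $A$.

**Theorem 3.** *Let $\|g_j\|\le1$ and $0<\varepsilon\le1/2$. There are choices of $\ell,D,J$ depending on $A,B,\varepsilon$, a step size depending also on $m_{\max}$, and a number*
$$C=\exp\Big(O\big((B/\varepsilon)\log^{9(K-1)}(B/\varepsilon)\log(A/\varepsilon)\big)\Big)$$
*with the following property. For every data sequence and every $U\in\mathcal U(A,B)$, the perceptron and the CRF with features (2) satisfy, respectively,*
$$\sum_t\operatorname{Ham}(\hat y_t,y_t^*)\le\sum_t\operatorname{hinge}_t(U)+\varepsilon m_{\rm tot}+Cm_{\max}, \tag{5}$$
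$$-\sum_t\ln p_t(y_t^*)\le-\sum_t\ln P_U(y_t^*\mid x_t)+\varepsilon m_{\rm tot}+Cm_{\max}. \tag{6}$$
*With features (3), both bounds hold in expectation on every fixed data sequence, and the total time is at most $C(d+s\,m_{\rm tot})$.*

### 4.4 Lower Bounds

A statistical query (SQ) learner sees the data only through expectations of $[-1,1]$-valued functions, answered up to a tolerance. We say that a task has *SQ cost* $2^{\Omega(n)}$ if it requires $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$.

**Theorem 4.** *The following hold with $|\mathcal Y|=K=2$ and one active indicator feature per position. Let $B\ge2$ and $0<\varepsilon\le1/16$.*

*(a) There is a family of distributions on examples of length $m=\Theta(B/\varepsilon)$, each with a model of zero hinge loss in $\mathcal U(B\sqrt{8m},B)$, for which reaching expected Hamming loss $\varepsilon m$ has SQ cost $2^{\Omega(B/\varepsilon)}$.*

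*(b) Suppose that any online learner satisfies (5) in expectation for this class, with some constant $C$ and in time $C$ per token. Then parity samples with $n=\Theta(B/\varepsilon)$ variables and noise rate $1/24$ can be distinguished from randomly labeled samples, with advantage $1/8$, in time $\operatorname{poly}(C,n)$.*

*(c) For every length $m\ge2$, there is a family of latently separable distributions with $R=\Theta(m)$ and $mb/\delta=m$, for which reaching sequence error $1/4$ has SQ cost $2^{\Omega(R)}$. Every fixed feature map of norm at most 1 has margin $O(2^{-m/2})$ on some member of the family.*

*(d) If $B\ge\ln(40/\varepsilon)$, reaching excess log loss $\varepsilon$ per token relative to the LCRFs in $\mathcal U(B/\sqrt\varepsilon,B)$ has SQ cost $2^{\Omega(1/\varepsilon)}$.*

### 4.5 Interpretations and Discussions

For $T=0$ and $K\ge2$, Theorem 1 is optimal up to logarithmic factors. Give the edges entering one state of each layer weight $t$, and all other edges weight $-t$. Then $V=n|t|$, and Bernstein's theorem says that approximating $|t|$ within $\varepsilon$ on $[-1,1]$ requires degree $\Omega(1/\varepsilon)$ [17].

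The reason that a long chain costs little more is as follows. The score difference between two starting states keeps accumulating only while their best paths stay apart. During that time, each path avoids a vertex in every layer, so it lies in a narrower trellis. The proof finds these avoided vertices from approximate scores.

Theorems 3 and 4(a) identify the power of $B/\varepsilon$ in the exponent as 1. By Theorem 4(b), a power $1-c$, with the same logarithmic factors, would solve noisy parity in time $\exp(\tilde O(n^{1-c}))$. The best known time is $2^{O(n/\log n)}$ [25].

Two gaps remain. For LCRFs, the lower bound matches the dependence on $1/\varepsilon$, but not the dependence on $B$. For separable data with unrestricted local scores, we only place the power of $R$ between $1$ and $3/2$.

## 5 Proofs and Derivations

A *sampler of degree $D$* on a box is a finite family of polynomials $p_\omega$ of degree at most $D$ that are nonnegative on the box and sum to 1. At $\theta$, it returns outcome $\omega$ with probability $p_\omega(\theta)$.

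Suppose a procedure makes a bounded number of sampler calls, each chosen using earlier outcomes. If the degrees total at most $D$ on every run, the procedure is itself a sampler of degree $D$, because the probability of a run is a product of the polynomials involved. The expectation of any numerical output is then a polynomial of degree at most $D$.

**Lemma 1.** *For each integer $k\ge1$, there is a sampler on $[-1,1]$ of degree at most $2k-2$ whose output $\hat t$ satisfies $\mathbb E(\hat t-t)^2\le6/k^2$.*

**Proof.** Let $\mathcal J(\phi)=(\sin(k\phi/2)/\sin(\phi/2))^4$. This is a trigonometric polynomial of degree $2k-2$ with mean $\mu=(2k^3+k)/3$. The function $\mathcal J(\phi)\sin^2(\phi/2)$ has degree $2k-1$. It is at most $\sqrt{\mathcal J(\phi)}$, whose mean is $k$.

Put $\phi_i=\pi i/k$ for $1\le i\le2k$. Averaging over any translate of these nodes gives the exact mean of a trigonometric polynomial of degree below $2k$. At $t=\cos\phi$, output $\cos\phi_i$ with probability
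$$\frac{\mathcal J(\phi-\phi_i)+\mathcal J(\phi+\phi_i)}{4k\mu}.$$
These probabilities sum to 1. They are even in $\phi$, so they are polynomials in $t$. For either sign, $|\cos\phi-\cos\phi_i|\le2|\sin((\phi\pm\phi_i)/2)|$. Hence the mean squared error is at most $4k/\mu\le6/k^2$. □

**Lemma 2.** *Let $Z$ be a function on the box, and let $l\ge1$ be an integer with $|Z-Z(0)|\le2^{l-1}\eta$. Suppose that for each $\eta'\ge\eta/2$, some polynomial of degree at most $c/\eta'$ is within $\eta'$ of $Z$. Then, for $0<\zeta\le1/2$, a sampler of degree $O((c/\eta)\,l^2\log(1/\zeta))$ estimates $Z$ within $\eta$ with probability at least $1-\zeta$.*

**Proof.** Let $P_i$ be the approximation with error $\eta_i=2^{i-1}\eta$ for $0\le i<l$, and put $P_l=Z(0)$. Then $Q_i=P_i-P_{i+1}$ has degree at most $c/\eta_i$ and satisfies $|Q_i|\le3\eta_i$.

Apply Lemma 1 to $Q_i/(3\eta_i)$ with $k=32\,l\,2^i$. This estimates $Q_i$ with mean absolute error at most $\eta/(8l)$, at degree at most $128\,lc/\eta$. Add these estimates to $Z(0)$. By Markov's inequality, the result is within $\eta/2$ of $P_0$, and hence within $\eta$ of $Z$, with probability at least $3/4$. Take the median of $O(\log(1/\zeta))$ repetitions. □

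**Proof of Theorem 1(a).** We use induction on $K$. Since $|V-V(0)|\le\rho$, a constant suffices when $\varepsilon\ge1$. For $K=1$, the value is linear.

Now let $K\ge2$ and $\varepsilon<1$. Put $L=\log_2N$ and $\Lambda=L^{9(K-2)}$, and note that $n\le N$. Every accuracy and failure probability used below is at least $N^{-O(1)}$. We therefore apply the induction hypothesis with a fixed power of $N$ in place of $N$, which changes only constants. The *value* of a set of paths means the $\bigoplus$ of their weights. Write $\rho_{pq}=r_{p+1}+\dots+r_q$.

*Step 1: Scans.* A *scan* starts at a layer $i$ and visits layers $i+1,i+2,\dots$. At each one, it either stops or marks two distinct vertices, one *low* and one *high*.

A *restricted value* on $[p,q]$ is the value of the paths from a given $u\in S_p$ to a given $v\in S_q$ whose interior vertices avoid all low marks. Restricted values of a second kind avoid all high marks instead. Once the interior layers are marked, each restricted value is the value of a trellis of width $K-1$. By the induction hypothesis and Lemma 2, it can be estimated within $\eta''$, with failure probability $N^{-O(1)}$ as small as required, at degree $O(\rho_{pq}\Lambda L^3/\eta'')$.

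Call $[p,q]$ *dyadic* if $q-p$ is a power of two dividing $q-i$. On reaching layer $j$, the scan estimates all restricted values of both kinds on the dyadic intervals ending at $j$. Their interior layers are already marked.

Every interval inside $[i,j]$ is a concatenation of at most $4L$ dyadic intervals. Restricted values are combined by adding them and taking $\bigoplus$ over the permitted junction vertices, so their errors at most add. Each step belongs to at most $L+1$ dyadic intervals. Taking $\eta''=\eta'/(4L)$, a scan that has reached $j$ therefore knows every restricted value inside $[i,j]$ within $\eta'$, at total degree
$$O(\rho_{ij}\Lambda L^5/\eta'). \tag{7}$$
It uses Lemma 2 only $O(j-i)$ times. The degree bound also holds on runs in which some estimates fail.

*Step 2: A comparison test.* Fix distinct $o,o'\in S_0$. Let $\Delta$ be the value of the full paths starting at $o$ minus the value of those starting at $o'$. For any real $\tau$ and accuracy $\eta$, we construct a sampler of degree
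$$O(\rho\Lambda L^7/\eta) \tag{8}$$
that asserts either $\Delta\ge\tau-4\eta$ or $\Delta\le\tau+4\eta$. Its assertion is true whenever all its $O(N)$ estimates succeed, which we assume in the analysis.

*Case 1: $TL\le\eta$.* For $j\ge1$ and $v\in S_j$, let $X_j(v)$ and $X'_j(v)$ be the values of the paths to $v$ from $o$ and from $o'$. Put $d_j=X_j-X'_j$. Append a layer $n+1$ with one vertex and zero incoming weights, so that $d_{n+1}=\Delta$. Paths from both sources have the same continuations after layer $j$. Hence
$$\min_v d_j(v)\le\Delta\le\max_v d_j(v). \tag{9}$$

Scan from layer 0. Let $\tilde X_j(v)$ be the restricted value from $o$ that avoids low marks. Let $\tilde X'_j(v)$ be the restricted value from $o'$ that avoids high marks. With $\eta'=\eta/2$, the scan has estimates $\hat d_j$ within $\eta$ of $\tilde d_j=\tilde X_j-\tilde X'_j$. At layer $n+1$, these follow from the restricted values at layer $n$. Apply the first of these rules that fits:

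1. If $\hat d_j(v)\le\tau+\eta$ for all $v$, stop and assert $\Delta\le\tau+4\eta$.
2. If $\hat d_j(v)\ge\tau-\eta$ for all $v$, stop and assert $\Delta\ge\tau-4\eta$.
3. Otherwise, mark as low a vertex $z_j$ with $\hat d_j(z_j)<\tau-\eta$, and mark as high a vertex with $\hat d_j>\tau+\eta$.

The scan stops by layer $n+1$, which has only one vertex. Every low mark has $\tilde d<\tau$, and every high mark has $\tilde d>\tau$.

Consider the paths from $o$ to $v\in S_j$ that meet an earlier low mark. Group them by the last such mark $z_i$. Their value is $\bigoplus_{1\le i<j}[X_i(z_i)+Z_i]$, where $Z_i$ is the restricted value from $z_i$ to $v$ that avoids low marks. Replacing $X_i$ by $X_i'$ gives the value of a subset of the paths from $o'$ to $v$. Therefore the value of the paths under consideration is at most $X'_j(v)+\max_{i<j}d_i(z_i)$. Since $\tilde X'_j\le X'_j$, we obtain
$$d_j(v)\le\tilde d_j(v)\oplus\max_{1\le i<j}d_i(z_i),$$
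where the second term is absent for $j=1$.

Induction now gives $d_i(z_i)\le\tau+T\ln i$. Together with the symmetric argument for high marks, this yields
$$\min\{\tilde d_j(v),\tau\}-T\ln j\ \le\ d_j(v)\ \le\ \max\{\tilde d_j(v),\tau\}+T\ln j. \tag{10}$$
Here $T\ln j\le2TL\le2\eta$. Under rule 1, all $\tilde d_j(v)$ are at most $\tau+2\eta$, so (9) and (10) give $\Delta\le\tau+4\eta$. Rule 2 is symmetric. The degree bound follows from (7).

*Case 2: $TL>\eta$.* Let $\sigma(z)=1/(1+e^{-z})$, and put
$$\pi_0=\sigma((\Delta-\tau)/T),\qquad \kappa=\eta/(5TL)<1/5.$$
We have $\sigma(-z)<1/2-z/5$ for $0<z\le1$. Thus $\pi_0\ge1/2-\kappa$ implies $\Delta\ge\tau-\eta$. Similarly, $\pi_0\le1/2+\kappa$ implies $\Delta\le\tau+\eta$. It suffices to estimate $\pi_0$ within $\kappa$ and compare the estimate with $1/2$. Put $\gamma=\kappa/20$. Since $T\le1$, we have $\log(1/\gamma)=O(L)$.

Consider a layer $i$, a nonzero vector $\mu\ge0$ on $S_i$, and a function $\varphi:S_i\to[0,1]$. Give a path starting at $u\in S_i$ the *mass* $\mu(u)e^{\text{weight}/T}$. Let $\Pi(i,\mu,\varphi)$ be the mass-weighted average of $\varphi(u)$ over paths from layer $i$ to layer $n$. Then $\pi_0=\Pi(0,\mu,\varphi)$ when $\mu(o)=1$, $\mu(o')=e^{\tau/T}$, the other entries of $\mu$ vanish, and $\varphi$ is the indicator of $o$.

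For $j>i$, let $\mu_j(v)$ be the mass of the paths ending at $v\in S_j$, and let $\varphi_j(v)$ be their average of $\varphi$. Splitting paths at layer $j$ gives
$$\Pi(i,\mu,\varphi)=\Pi(j,\mu_j,\varphi_j).$$
Call estimates $(\hat\mu_j,\hat\varphi_j)$ *accurate* if $|\ln(\hat\mu_j/\mu_j)|\le\gamma$, $|\hat\varphi_j-\varphi_j|\le\gamma$, and $\hat\varphi_j$ takes values in $[0,1]$. Substituting accurate estimates changes $\Pi$ by at most $\gamma+e^{2\gamma}-1\le4\gamma$.

Scan from $i$, maintaining $\varphi_j\le1/4$ at low marks and $\varphi_j\ge3/4$ at high marks. We show that the scan can compute accurate estimates on reaching layer $j$.

Fix $v\in S_j$. Draw a path ending at $v$ with probability proportional to its mass, and read its vertices backward as $a_j,a_{j-1},\dots,a_i$. The number $\varphi_p(a_p)$ is the conditional expectation of $\varphi(a_i)$ given $a_j,\dots,a_p$. These numbers therefore form a martingale in $[0,1]$.

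Cut the path at the first low mark encountered, then at the next high mark, then at the next low mark, and so on. Apply the maximal inequality to the martingale and to one minus the martingale. After any cut, the conditional probability of another cut is at most $(1/4)/(3/4)=1/3$. Paths with more than $k$ cuts thus carry at most a $3^{-k}$ fraction of the mass.

Now prescribe the starting vertex $u$ and the cut vertices. The corresponding paths are exactly the concatenations of pieces whose interiors, read backward, alternately avoid low and high marks. So the mass of the paths from $u$ to $v$ with at most $k$ cuts is $\mu(u)$ times a sum of products of at most $k+1$ factors $e^{Z/T}$, each $Z$ being a restricted value. The scan determines this mass within a factor $e^{\pm(k+1)\eta'/T}$.

Sum these estimated masses over $u$ to get $\hat\mu_j(v)$, and average $\varphi(u)$ against them to get $\hat\varphi_j(v)$. Both errors are $O(3^{-k}+k\eta'/T)$. The estimates are accurate for suitable $k=O(L)$ and $\eta'=\Theta(\gamma T/L)=\Theta(\eta/L^2)$.

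The scan then applies the first of these rules that fits:

1. If $j=n$, return $\Pi(n,\hat\mu_n,\hat\varphi_n)$, which is a known number.
2. If $\hat\varphi_j$ has an entry below $1/5$ and an entry above $4/5$, mark those vertices low and high, and continue. The invariant holds because $\gamma\le1/20$.
3. Otherwise, write $\hat\varphi_j=c+\frac45\varphi'$, where $c\in\{0,1/5\}$ and $\varphi'$ takes values in $[0,1]$. Start a new scan at $j$ to estimate $\Pi(j,\hat\mu_j,\varphi')$, and return $c$ plus $4/5$ of its result.

The total error is at most $4\gamma\sum_{k\ge0}(4/5)^k=\kappa$. Successive scans cover disjoint sets of steps. Summing (7) over them proves (8).

*Step 3: Estimating $\Delta$.* We have $|\Delta|\le2r_1\le2\rho$. Bisect $[-2\rho,2\rho]$, keeping the upper half when the test at the midpoint asserts a lower bound, and the lower half otherwise. If all tests are correct, $\Delta$ stays within $4\eta$ of the current interval. After $O(L)$ tests the interval has length at most $\eta$, and an endpoint is within $5\eta$ of $\Delta$.

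The error never exceeds $4\rho$. Choose the failure probabilities so that their sum is at most $\eta/(4\rho)$. This gives mean absolute error at most $6\eta$, at degree $O(\rho\Lambda L^8/\eta)$. The construction also applies to any interval $I$ of steps, in either direction, with its size $\rho_I$ in place of $\rho$.

*Step 4: Approximating $V$.* Halve the interval of steps recursively, obtaining a tree with at most $L+2$ levels. Let $V_I$ be the value of the trellis on $I$. For a leaf, put $c_I=V_I$. For an interval with halves $I'$ and $I''$, put $c_I=V_I-V_{I'}-V_{I''}$. Then $V=\sum_Ic_I$.

For $v$ in the layer shared by $I'$ and $I''$, let $\alpha(v)$ be the value of the paths in $I'$ ending at $v$. Let $\beta(v)$ be the value of the paths in $I''$ starting at $v$. Then
$$c_I=\bigoplus_v\big(\alpha(v)+\beta(v)\big)-\bigoplus_v\alpha(v)-\bigoplus_v\beta(v).$$
This expression is 2-Lipschitz in each of $\alpha$ and $\beta$, and it is unchanged when either is shifted by a constant. It therefore depends only on the fewer than $2K$ differences $\alpha(v)-\alpha(v_0)$ and $\beta(v)-\beta(v_0)$, for a fixed $v_0$.

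Put $\eta_I=\varepsilon\rho_I/(L+2)$. Estimate those differences by Step 3 with $\eta=\eta_I/(24K)$. This estimates $c_I$ with mean absolute error at most $\eta_I$, at degree $O(\Lambda L^9/\varepsilon)$. For a leaf, applying Lemma 1 to its at most $K^2$ weights achieves the same error at degree $O(L/\varepsilon)$.

The expectation of each estimate is a polynomial within $\eta_I$ of $c_I$. Their sum has error at most $\sum_I\eta_I\le\varepsilon\rho$. Adding polynomials does not increase the degree, which is $O(L^{9(K-1)}/\varepsilon)$. □

**Proof of Theorem 1(b).** Put $\ell=\lceil2/\varepsilon\rceil$, and set the weights of steps $\ell+1,2\ell+1,\dots$ to zero. This changes $V$ by at most $n/\ell$. The value then splits into a sum over blocks of at most $\ell$ steps, where each block after the first has a single start vertex. Apply part (a) to each block with $N=\ell$ and accuracy $1/\ell$. The total error is at most $2n/\ell\le\varepsilon n$. □

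The next lemma converts polynomials into weight vectors.

**Lemma 3.** *Let $P$ have degree at most $D$ in $\nu$ variables, with $|P|\le G$ on $[-1,1]^\nu$. Suppose that each variable, and also the constant 1, is a linear function of $\xi$ of norm at most $a$. Then $P=W\cdot\xi^{\otimes D}$, where*
$$W=\sum_\alpha c_\alpha\,u_{\alpha,1}\otimes\dots\otimes u_{\alpha,D},\qquad\|u_{\alpha,i}\|=1,\qquad\sum_\alpha|c_\alpha|\le G\big(6(\nu+1)a\big)^D.$$

**Proof.** Expand $P$ in products of Chebyshev polynomials. There are at most $(\nu+1)^D$ terms, and orthogonality bounds each coefficient by $2^DG$. By the Chebyshev recurrence, the monomial coefficients of each product have absolute sum at most $3^D$. Pad each monomial to degree $D$ with factors 1, and substitute the linear functions. □

**Proof of Theorem 2.** Rescale so that $M=1$ and $\delta=1/R$. Nonnegativity gives $\|g_j\|\le1$. Fix an example of length $m$ and a best latent sequence for its gold labeling.

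Changing one state to a state of another label lowers the score by at least $\delta$. Changes at distinct odd positions affect disjoint steps, so their effects add. All scores lie in $[-1,1]$, and hence $m\le4R$. Changing only the last state shows that $\delta\le2b$.

Let $G_j=\max_{a,a'}\|g_j(a,a',x)\|$. One path can use maximizing edges at all odd steps, and another can do so at all even steps. Nonnegativity gives $\sum_jG_j^2\le2$. Put $r_j=1+\lfloor\min\{b,G_j\}/\delta\rfloor$. Then
$$\sum_jr_j\le\bar\rho:=m_{\max}+\min\{m_{\max}b/\delta,\ \sqrt{2m_{\max}}\,R\}=O\big(\min\{m_{\max}b/\delta,\ R^{3/2}\}\big).$$

Use a single block, with $\ell=m_{\max}$, and define
$$\Phi(y,x)=e_{(r_1,\dots,r_m)}\otimes\xi(y,x)^{\otimes D}.$$
Here the orthonormal vectors $e$ are indexed by the profiles $(r_1,\dots,r_m)$. There are at most $2^{\bar\rho}$ profiles, and the learner can compute the profile from $x$.

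The weights $U\cdot g_j/\delta$ lie in $[-r_j,r_j]$. For each profile, apply Theorem 1(a) with $N=4\bar\rho$ and accuracy $1/N$. This gives a polynomial of degree at most $D=O(\bar\rho\log^{9(K-1)}(R+2))$ that is within $1/4$ of $F_U^0/\delta$.

Apply Lemma 3 after dividing each variable by its $r_j$. The quantities $G,\nu,a$ are polynomial in $R+2$. Combining the profiles gives a vector $W$ with $\|W\|\le\exp(O(D\log(R+2)))$ and
$$|W\cdot\Phi(y,x_t)-F^0_U(y,x_t)/\delta|\le1/4\quad\text{for all }y,t.$$

Thus $W$ scores the gold labeling at least $1/2$ above every other labeling. Since $\|\Phi\|\le1$, after $k$ mistakes we have $W\cdot w\ge k/2$ and $\|w\|^2\le4k$. Hence $k\le16\|W\|^2$. A prediction needs $O(|\mathcal Y|^m(k+1))$ kernel evaluations, and $m\le\bar\rho$. This proves both bounds. □

**Proof of Theorem 3.** Take $\ell=\lceil16B/\varepsilon\rceil$. Let $D\ge1$ be the degree bound in Theorem 1(a) for $N=\ell$ and accuracy $1/\ell$, rounded up. Fix $U\in\mathcal U(A,B)$, with $T=0$ for the perceptron and $T=1$ for the CRF.

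Setting the steps between blocks to zero changes $F_U^T$ by at most $Bm/\ell$. The remaining score is a sum over blocks. Each term is $B$ times a trellis value with weights $U\cdot g/B\in[-1,1]$ and temperature $T/B\le1$. The trellis shape depends only on the block length. Replacing these values by their polynomials adds error at most $Bm/\ell$.

Apply Lemma 3 for each block length, with $\nu\le\ell K^2$, $G=O(B\ell)$, and $a=(A/B)\sqrt{1+\ell K^2}$. We obtain $W$ such that
$$\max_y|W\cdot\Phi(y,x_t)-F_U^T(y,x_t)|\le\varepsilon m_t/8. \tag{11}$$
The sum of all coefficients $|c_\alpha|$, and hence $\|W\|$, is at most $\Gamma=\exp(O(D\log(A/\varepsilon)))$.

For features (3), replace each tensor $u_{\alpha,1}\otimes\dots\otimes u_{\alpha,D}$ in $W$ by $J^{-1/2}(\prod_i\omega_{k,i}\cdot u_{\alpha,i})_k$. For vectors $u,\xi$ of norm at most 1,
$$\mathbb E[(\omega\cdot u)(\omega\cdot\xi)]=u\cdot\xi,\qquad\mathbb E[(\omega\cdot u)^2(\omega\cdot\xi)^2]\le3.$$
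So each block score is unbiased, with standard deviation at most $\Gamma3^{D/2}/\sqrt J$. A block has at most $Q=|\mathcal Y|^\ell$ labelings. Taking $J=\lceil3^D(8Q\Gamma/\varepsilon)^2\rceil$ adds at most $\varepsilon m_t/8$ to the expected error in (11).

Let $\epsilon_t$ denote the left side of (11), and put $R_t=\max_y\|\Phi(y,x_t)\|$. For either choice of features,
$$\mathbb E\,\epsilon_t\le\varepsilon m_t/4,\qquad\mathbb E\|W\|^2\le\Gamma^2,\qquad\mathbb E R_t^2\le Qm_t^2. \tag{12}$$
For the random features, the last two bounds follow from the triangle inequality in $L^2$, since each random feature vector has expected squared norm at most 1.

For the perceptron, let $v_t=\Phi(y_t^*,x_t)-\Phi(\hat y_t,x_t)$. The current weights have nonpositive inner product with $v_t$, so $\|\sum_tv_t\|^2\le4\sum_tR_t^2$. The definition of the hinge loss gives
$$\operatorname{Ham}(\hat y_t,y_t^*)\le\operatorname{hinge}_t(U)+W\cdot v_t+2\epsilon_t.$$
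Summing over $t$, we find that for every $\lambda>0$ the total excess loss is at most
$$2\sum_t\epsilon_t+\frac{\|W\|^2}{2\lambda}+2\lambda\sum_tR_t^2. \tag{13}$$

For the CRF, the log loss is convex in $w$, with gradient norm at most $2R_t$. Online gradient descent from zero has regret at most $\|W\|^2/(2\lambda)+(\lambda/2)\sum_t\|\nabla_t\|^2$ against $W$ [26]. On example $t$, the log loss of $W$ exceeds that of the LCRF $U$ by at most $2\epsilon_t$. So (13) applies here too.

Take $\lambda=\varepsilon/(4Qm_{\max})$. By (12), the expectation of (13) is at most $\varepsilon m_{\rm tot}+2Q\Gamma^2m_{\max}/\varepsilon$. This proves (5) and (6).

With features (3), drawing the signs takes $O(JD\ell d)$ operations, and each block takes $O(QJD\ell s)$. All factors other than $d$ and $s$ are absorbed in $C$. □

**Proof of Theorem 4.** We use the following known result [27]: learning the $n$-bit parities to error $1/4$ under the uniform distribution has SQ cost $2^{\Omega(n)}$.

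Fix integers $n,q\ge1$ and a secret $a\in\{0,1\}^n$. Put $m=n+q$. For uniform $z\in\{0,1\}^n$, the token at position $j$ is $(j,z_j)$ if $j\le n$, and $(j,0)$ otherwise. The gold labeling consists of $n$ zeros followed by $q$ copies of $a\cdot z\bmod2$.

A latent state is a pair $(y,c)$ of bits, where $y$ is its label. The start state is $(0,0)$. The local feature is the indicator of the token together with the two adjacent states. Define the *proper successor* of $(y,c)$ at position $j$ to be $(0,\,c+a_jz_j\bmod2)$ for $j\le n$, and $(c,c)$ for $j>n$. Let $U$ give weight $2q$ to proper transitions and weight 0 to all others. Then $\|U\|\le2q\sqrt{8m}$.

The path with only proper transitions produces the gold labeling. A path with $k\ge1$ improper transitions loses score $2qk$ and has at most $k+q\le2qk$ wrong labels. Thus $U$ has zero hinge loss.

(a) Take $q=\lfloor B/2\rfloor$ and $n=\lfloor q/(16\varepsilon)\rfloor$, so that $\varepsilon m\le q/8$. Given a predictor with expected Hamming loss at most $\varepsilon m$, take the majority of its last $q$ labels. By Markov's inequality, this predicts the parity with error at most $1/4$. Queries about the examples are queries about $z$ and its parity, so the cited bound applies.

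(b) Use the same parameters, and fill the last $q$ labels with the bit supplied by the sample. If noise has flipped that bit, the resulting labeling is reached with one improper transition, at position $n$. Its hinge loss is therefore at most $q+2q$. At noise rate $1/24$, the expected hinge loss is at most $q/8$.

Run the learner on $\lceil8Cm\rceil$ examples. By (5), its expected average Hamming loss is at most $3q/8$. A randomly chosen one of the last $q$ labels, in a randomly chosen round, is thus mispredicted with probability at most $3/8$. For randomly labeled samples, this probability is exactly $1/2$.

(c) Take $q=1$ and normalize $U$. Then $M=\sqrt m$ and $\delta=b=2/\|U\|=\Theta(m^{-1/2})$. The SQ bound follows because the last label is the parity.

Now let $\Phi$ be any fixed feature map of norm at most 1. Let $v(z)$ be the difference between its feature vectors for the labelings $0^n0$ and $0^n1$. The margin for secret $a$ is at most $\|\mathbb E_z(-1)^{a\cdot z}v(z)\|$. By Parseval's identity, the squares of these norms sum to at most 4. Some $a$ therefore has margin at most $2^{1-n/2}$.

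(d) Take $q=1$ and $m=\lfloor1/(8\varepsilon)\rfloor$. Give proper transitions weight $\ln(300m)\le B$, so that $\|U\|\le B\sqrt{8m}\le B/\sqrt\varepsilon$. Exactly one of the four successors of each state is proper. The LCRF therefore gives the proper path probability $(1+1/(100m))^{-m}\ge e^{-0.01}$.

A learner with excess log loss at most $\varepsilon m$ has expected log loss at most $0.135$. Its most probable labeling can be wrong only when the gold labeling has probability at most $1/2$. By Markov's inequality, this happens with probability at most $0.135/\ln2<1/4$. The parity bound applies with $n=m-1=\Theta(1/\varepsilon)$. □

## 6 Conclusions and Future Work

At fixed width and with bounded local scores, Viterbi decoding has nearly the same approximation degree as a single maximum. As a result, ordinary additive updates can compete with the globally best bounded latent chain model on arbitrary data. For the hinge loss, the exponent of the cost matches the statistical query lower bound up to logarithmic factors.

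These are worst-case results. The constants are too large for direct use, the learned predictor is not itself a latent chain, and we report no experiments. It remains to determine the dependence on a growing number of states, to close the gap between $R$ and $R^{3/2}$ in Theorem 2, and to extend the approximation theorem to the trees used in latent-variable parsing.
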